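# A Sharp Worst-Case Flow Threshold for Localizing Failed Links under Unknown Load Shedding

Claude

*Autonomous unpublished manuscript*

**Abstract**—After a cyber-physical attack splits a power grid into islands, the failed links must be found without knowing how much load or generation was shed. We ask how large a link's hypothetical power flow must be for its status to be recoverable. We use the DC model, with known post-attack phase angles and with each injection known only to lie between zero and its pre-attack value. Consider a link on no cycle in which at least half the links failed. We show that its worst-case threshold is exactly the total absolute pre-attack injection at the endpoints of the failed links. Above this value, a parameter-free polynomial-time algorithm identifies the link. At this value, no estimator is always correct. The existing linear program and the integer program it relaxes attain no constant multiple of the threshold. With at most $k$ failures and injections bounded by $P$, the worst-case threshold for such a link is $kP$. A local algorithm attains it, in time per link that is exponential in $k$ times the maximum degree but independent of the size of the grid.

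**Index Terms**—Failure localization, cyber-physical attack, load shedding, minimum-cost flow.

## I. Introduction

A power grid is operated from measurements that travel over a communication network. An attacker who opens breakers in an area and blocks its reports leaves the control center to infer which lines are out. Phase angles help, since they can be sent over a better protected network. But if the attack creates islands, then load and generation are shed, and the new injections are hidden too. A mismatch in the power balance of a bus may then come either from a failed line or from shedding.

Huang, He, Chaudhuri and La Porta [1] formulated this problem as an integer program (P0). Their Failed Link Detection algorithm (FLD) rounds its linear relaxation (P1). Their analysis uses the *hypothetical flow* of a link, the power that it would carry at the measured angles if it were operational. FLD is proved correct on a link when this flow is large enough and the surrounding flows have a suitable pattern.

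This raises a question about the problem itself: *how large must the hypothetical flow be for any method to recover the link's status?* One might expect the answer to grow with the attacked area, since every bus in it adds an unknown. We show that it does not. Apart from an obstruction on cycles, which is present even with known injections, the worst-case answer involves only the buses that the failed links touch.

### A. Related Work

With known injections, failure localization is a sparse recovery problem [2]. Soltan, Yannakakis and Zussman [3] gave recovery conditions for acyclic areas and certain planar ones, and proved strong NP-hardness in general [4]. Zhao et al. [5] showed that $\ell_1$ minimization recovers all signals with a given support exactly when that support contains less than half of every cycle.

With unknown injections, the guarantees in [1] use connected node sets called hyper-nodes. They restrict the directions or relative sizes of the flows on the boundary of these sets, and compare the flow of a link with the room for changing injections inside them. Later work made such conditions verifiable [6], [7], and learned weights for the linear objective [8]. We know of no earlier lower bound on the required flow that applies to all estimators in this model.

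Our proofs use several known ideas. Comparing two optimal flows along the paths and cycles of their difference is classical [9]. Charging a decoding error to a half-faulty connected subgraph is standard for quantum codes [10], [11]. Our local algorithm is modeled on consistency games for constraint satisfaction [12].

### B. Summary of Contributions

Let $W(F)$ be the total absolute pre-attack injection at the endpoints of the failed links $F$, and let $P$ bound the absolute pre-attack injections in the attacked area. We work in the model of [1] with known phase angles. Items 1 and 2 concern links on no cycle in which at least half the links failed.

1. We give a polynomial-time algorithm that identifies every such link whose hypothetical flow exceeds $W(F)$. It needs no knowledge of $W(F)$, of $|F|$, or of the shedding policy. No estimator can guarantee a smaller multiple of $W(F)$.
2. For at most $k$ failures and maximum degree $d$, we attain the optimal threshold $kP$ in time $2^{O(dk)}$ per link.
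3. Suppose links fail independently with probability $q$, and a given link lies on no cycle shorter than $2t-1$. The probability that it has hypothetical flow above $(t-1)P$ and is misjudged by our local algorithm is at most $(30d^2q)^t$. The exponent $t$ is optimal.
4. We show that neither FLD nor (P0) attains a constant multiple of $W(F)$ or $kP$. Reweighting each link in (P1) by a function of its reactance and flow still leaves a threshold exponential in $k$.

**Roadmap.** Section II states the model. Sections III and IV develop the two algorithms and their limits. Section V compares them with existing methods, and Section VI concludes. Deferred proofs are in the appendix.

## II. Problem Formulation

### A. Power Grid Model

The grid is a connected simple graph $G=(V,E)$ whose links have reactances $r_l>0$. Under the DC model, the phase angles $\theta$ and the injections $p$ satisfy $B\theta=p$, where

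$$(B\theta)_v=\sum_{u:\,uv\in E}(\theta_v-\theta_u)/r_{uv}.$$

### B. Attack Model

The attacked area is an induced subgraph $H=(V_H,E_H)$ with $n$ nodes. The attacker removes a possibly empty set $F\subseteq E_H$, which turns $B$ into $B'$. The new state is any solution of

$$B'\theta'=p',\qquad p'_v\in J_v:=[\min(0,p_v),\max(0,p_v)]\quad(v\in V).\tag{1}$$

These are the constraints used in [1, Sec. V]. They impose no shedding policy, and they leave the angle reference of each island arbitrary.

### C. Failure Localization Problem

**Goal.** We wish to recover $F$ from the *observation*, which consists of $G$, $r$, $H$, $p$, $\theta'$, and the entries of $p'$ outside $H$.

**Notation.** A link whose endpoints have equal post-attack angles contributes nothing to (1). As in [1], we ignore such links. We assume that $H$ is connected, since otherwise its components can be treated separately.

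Orient each link $l=(u,v)$ of $H$ so that its hypothetical flow $\phi_l=(\theta'_u-\theta'_v)/r_l$ is positive. Let $D$ be the incidence matrix of $H$, so that $(Dg)_v$ is the net outflow at $v$ of a flow $g$. For $X\subseteq E_H$, let $g^X$ equal $\phi$ on $X$ and zero elsewhere. Put

$$y:=(B\theta')_{V_H},\qquad p^X:=y-Dg^X.\tag{2}$$

The vector $y$ is observable, and $p^F=p'_{V_H}$. We call $X$ an *explanation* if $p^X_v\in J_v$ for all $v\in V_H$. The explanations are exactly the attacks consistent with the observation.

In this notation, (P0) finds an explanation of minimum size, and (P1) is

$$\min\sum_l g_l/\phi_l\quad\text{s.t.}\quad 0\le g\le\phi,\quad (y-Dg)_v\in J_v\ \ (v\in V_H).$$

FLD reports $l$ as failed if $g_l/\phi_l\ge\eta$, for a chosen $\eta\in(0,1)$.

Let $V(F)$ be the set of endpoints of the links in $F$, and define

$$W(F):=\sum_{v\in V(F)}|p_v|.$$

For a vector $x$ and a node set $U$, write $x(U)=\sum_{v\in U}x_v$. We identify cycles and trees with their link sets. Such a set $T$ is *$X$-heavy* if $|T\cap X|\ge|T|/2$. Finally, $H_X$ is the digraph obtained from $H$ by reversing the links in $X$.

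The next lemma lets us specify an example by its attacked area alone (see proof in appendix).

**Lemma II.1.** *Given $H$ with its reactances and post-attack angles, and any $p_{V_H}$ and $y$, one can construct in polynomial time a grid and an observation with these data, such that every explanation is an attack with this observation. If $p^X=p_{V_H}$, then the attack $X$ changes no injection. Suitable angles and reactances realize any acyclic orientation of $H$ with any positive $\phi$.*

## III. Localizing Failed Links in Polynomial Time

### A. Solution

Program (P1) lets every bus absorb part of a mismatch, so many small loads can together hide a large failure. We remove this freedom. We first estimate each injection by the point $\Pi_v(y_v)$ of $J_v$ nearest to $y_v$. This estimate is exact at every bus that no failed link touches, however much was shed there. We then route the remaining mismatch at minimum cost, using the convex function

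$$\Psi(g):=\sum_{l\in E_H}\Big(g_l+2n\cdot\operatorname{dist}\big(g_l,[0,\phi_l]\big)\Big).$$

The mismatch need not sum to zero, so a slack bus must absorb the excess. To judge a link, we place the slack at each of its endpoints in turn and average the results.

**Algorithm 1: Clip and Route**

1. Set $z_v=y_v-\Pi_v(y_v)$ for $v\in V_H$, and $\sigma=z(V_H)$.
2. For each $s\in V_H$, find any minimizer $g^{(s)}$ of $\Psi(g)$ subject to $Dg=z-\sigma\mathbf 1_s$, where $\mathbf 1_s$ is the unit vector at $s$.
3. For each link $e=(u,v)$, set $\hat g_e=\frac12\big(g^{(u)}_e+g^{(v)}_e\big)$.
4. Return $\hat F=\{e:\hat g_e>\phi_e/2\}$.

Each problem in step 2 is feasible because $H$ is connected and the right-hand side sums to zero. Its minimum is attained because $\Psi(g)\ge\|g\|_1$. The algorithm thus solves $n$ linear programs, each a minimum-cost flow problem.

### B. Analysis

#### 1) Main Results

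We need only a directed version of the cycle condition in [5], and only at the link of interest.

**Definition III.1.** A *cycle decoy* of $X$ at $e$ is an $X$-heavy directed cycle of $H_X$ through $e$.

**Lemma III.1.** *Let $h\in\mathbb R^{E_H}$, and direct each link of its support the way $h$ flows. Suppose $e$ is directed from $a$ to $b$ and lies on no directed cycle. Let $A$ be the set of nodes that can reach $a$, and $R$ the set reachable from $b$. Then $A\cap R=\emptyset$, and*

$$(Dh)(A)\ge|h_e|,\qquad -(Dh)(R)\ge|h_e|.$$

*Proof.* A common node would give a directed path from $b$ to $a$, and hence a cycle through $e$. No link enters $A$, while $e$ leaves it. No link leaves $R$, while $e$ enters it. ∎

**Theorem III.1.** *If $F$ has no cycle decoy at $e$, then Algorithm 1 satisfies*

$$|\hat g_e-g^F_e|\le W(F)/2.$$

*If also $\phi_e>W(F)$, it returns the correct status of $e$.*

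*Proof.* Let $\xi=z-Dg^F$. By (2), $\xi_v=p'_v-\Pi_v(y_v)$. Both terms lie in $J_v$, so $|\xi_v|\le|p_v|$. If $v\notin V(F)$, then $y_v=p'_v\in J_v$ and $\xi_v=0$. Writing $\xi^\pm=\sum_v\max(\pm\xi_v,0)$, we get

$$\xi^++\xi^-\le W(F).\tag{3}$$

Fix $s$, and put $g=g^{(s)}$ and $h=g-g^F$. Then $Dh=\xi-\sigma\mathbf 1_s$.

We first show that $e$ lies on no directed cycle of $h$. Suppose $C$ is such a cycle, and let $\chi$ be the unit flow around it. Choose $\varepsilon>0$ smaller than $|h_l|$ and $\phi_l$ for every $l\in C$. On each link, $g^F_l+\varepsilon\chi_l$ and $g_l-\varepsilon\chi_l$ lie between $g^F_l$ and $g_l$, and their sum is $g^F_l+g_l$. Convexity of each term of $\Psi$ gives

$$\Psi(g^F+\varepsilon\chi)+\Psi(g-\varepsilon\chi)\le\Psi(g^F)+\Psi(g).$$

Since $g-\varepsilon\chi$ is feasible and $g$ is optimal,

$$\Psi(g^F+\varepsilon\chi)-\Psi(g^F)\le0.\tag{4}$$

If $C$ traverses a link $l$ against its direction in $H_F$, then $g^F_l+\varepsilon\chi_l$ is at distance $\varepsilon$ from $[0,\phi_l]$. The left side of (4) is then at least $(2n-|C|)\varepsilon>0$, which is impossible. So $C$ is a directed cycle of $H_F$, and the left side of (4) equals $\varepsilon(|C\setminus F|-|C\cap F|)$. Thus $C$ is a cycle decoy, contrary to the hypothesis.

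Now write $e=(u,v)$ and apply Lemma III.1, using whichever of $A$ and $R$ avoids $s$. On that set, $Dh$ equals $\xi$.

Take $s=u$. If $h_e>0$, then $u\notin R$ and $h_e\le-\xi(R)\le\xi^-$. If $h_e<0$, then $u\notin A$ and $-h_e\le\xi(A)\le\xi^+$. Hence

$$-\xi^+\le g^{(u)}_e-g^F_e\le\xi^-.$$

For $s=v$, we use $A$ when $h_e>0$ and $R$ when $h_e<0$, and obtain

$$-\xi^-\le g^{(v)}_e-g^F_e\le\xi^+.$$

Averaging these bounds and using (3) proves the first claim. The second follows because $g^F_e\in\{0,\phi_e\}$. ∎

Both constants are optimal. This remains true under the proportional policy of [1], in which each island scales down either its loads or its generators until it is balanced.

**Theorem III.2.** *For every $k\ge1$ and $P>0$, there are a grid, a path $H$ with $|p_v|\le P$ on $V_H$, and two attacks $F,F'$ of size $k$ with the same observation. Both follow the proportional policy, and they differ on a link $e$ with*

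$$\phi_e=W(F)=W(F')=kP.$$

*Proof.* Let $H$ be the path $u_k,\dots,u_1,c,w_1,\dots,w_k$, and attach one outside node $o$ to $c$. All reactances are $1$. Set $p_{u_i}=p_{w_i}=P$, $p_c=0$ and $p_o=-2kP$.

Let $F$ be the $k$ links on the $u$-side of $c$, and $F'$ those on the $w$-side. Either attack isolates $k$ generators, whose outputs drop to zero, and halves the load at $o$. In both cases (1) is solved by

$$\theta'_c=0,\qquad\theta'_o=-kP,\qquad\theta'_{u_i}=\theta'_{w_i}=P\sum_{j=1}^i(k-j+1).$$

Take $e=(u_1,c)$. ∎

*Remark 1:* The hypotheses of Theorem III.1 can be checked in the field, given a bound $|F|\le k$. It suffices that every cycle of $H$ through $e$ has more than $2k$ links, and that $\phi_e$ exceeds the sum of the $2k$ largest values of $|p_v|$ in $H$.

*Remark 2:* The proof of Theorem III.1 works for any closed bounded intervals $J_v$ containing $p^F_v$, with $|p_v|$ replaced by the length of $J_v$. In particular, a bus with known injection contributes nothing to the threshold.

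#### 2) Special Cases

Theorem III.1 and Remark 2 give the following extension of the known-injection guarantees in [3], [5].

**Corollary III.1.** *Suppose every cycle of $H$ has fewer failed than operational links. Then Algorithm 1 identifies all links with $\phi_e>W(F)$. It returns $\hat F=F$ if every bus in $V(F)$ either has $p_v=0$ or has a known post-attack injection, entered as $J_v=\{p'_v\}$.*

The cycle hypothesis holds for every attack on an acyclic area and for every single failure. For example, a single failed link $(u,v)$ is detected whenever its hypothetical flow exceeds $|p_u|+|p_v|$, for any topology and any shedding.

## IV. Localizing Failed Links from Local Information

The threshold $W(F)$ counts all failures, including those far from $e$. For widespread attacks, we now give a guarantee that depends only on failures near $e$.

### A. Solution

Unknown injections create a second kind of decoy, in which flow is collected on one side of a link and dispersed on the other. Define the room to decrease and to increase an injection by

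$$\alpha^X_v:=p^X_v-\min J_v,\qquad\beta^X_v:=\max J_v-p^X_v.$$

**Definition IV.1.** Let $e$ be directed from $a$ to $b$ in $H_X$. Let $T$ be an $X$-heavy tree containing $e$, and let $A\ni a$ and $R\ni b$ be the node sets of its two sides. Then $T$ is a *tree decoy* of $X$ at $e$ if:

1. in $H_X$, its links within $A$ point toward $a$, and its links within $R$ point away from $b$;
2. $\alpha^X(A)\ge\phi_e$ and $\beta^X(R)\ge\phi_e$; and
3. its leaves in $A$ have $\alpha^X_v>0$, and its leaves in $R$ have $\beta^X_v>0$.

A *decoy* is a cycle decoy or a tree decoy.

The algorithm tests a hypothesis about $e$ by growing a hyper-node around it, up to a chosen size $N\ge2$. Let $E[U]$ be the set of links of $H$ with at least one endpoint in $U$. A *state* is a pair $(U,X)$, where $U$ is a connected set of at most $N$ nodes of $H$ containing both ends of $e$, and $X\subseteq E[U]$ satisfies $p^X_v\in J_v$ for all $v\in U$.

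**Algorithm 2: Local Refutation for link $e$**

1. Process the states in decreasing order of $|U|$. Mark $(U,X)$ as *refuted* if one of the following holds:
   - (R1) $X$ has a decoy at $e$ with all its nodes in $U$.
   - (R2) $|U|=N$, and $U$ has an $X$-heavy spanning tree containing $e$.
   - (R3) $|U|<N$, and for some neighbor $v\in V_H\setminus U$ of $U$, every state $(U\cup\{v\},X')$ with $X'\cap E[U]=X$ is refuted. This includes the case that no such state exists.
2. Report $e$ as failed if every state with $|U|=2$ and $e\notin X$ is refuted. Otherwise report it as operational.

### B. Analysis

#### 1) Main Results

The analysis rests on the fact that all explanations without a decoy at $e$ agree on $e$.

**Lemma IV.1.** *If two explanations $X,X'$ differ on $e$, then $X\triangle X'$ contains a decoy at $e$ of one of them.*

*Proof.* The flow $h=g^{X'}-g^X$ has support $X\triangle X'$, where it runs along $H_X$ and against $H_{X'}$. Also $|h_e|=\phi_e$. Every subset of $X\triangle X'$ is heavy for $X$ or for $X'$. So a directed cycle of $h$ through $e$ is a decoy of one of them.

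If there is no such cycle, take $A$ and $R$ from Lemma III.1. Within the support of $h$, span $A$ by a tree directed toward $a$, and $R$ by a tree directed away from $b$. Repeatedly delete non-root leaves with $(Dh)_v\le0$ from the first tree, and those with $(Dh)_v\ge0$ from the second. This preserves both inequalities of Lemma III.1. Join the two trees by $e$ to form $T$. Its leaves have $(Dh)_v>0$ in $A$ and $(Dh)_v<0$ in $R$.

Since $Dh=p^X-p^{X'}$, every node satisfies

$$(Dh)_v\le\min(\alpha^X_v,\beta^{X'}_v),\qquad-(Dh)_v\le\min(\beta^X_v,\alpha^{X'}_v).$$

Thus $T$ meets conditions 1–3 of Definition IV.1 for $X$, and also for $X'$ with the sides exchanged. It is heavy for one of the two. ∎

**Theorem IV.1.** *Suppose $F$ has no decoy at $e$ with at most $N$ nodes, and no $F$-heavy tree with exactly $N$ nodes contains $e$. Then Algorithm 2 returns the correct status of $e$. Given $y$ and $\phi$, it uses $2^{O(dN)}$ arithmetic operations, where $d$ is the maximum degree of $H$.*

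*Proof.* First, no true state $(U,F\cap E[U])$ is refuted. The hypotheses exclude (R1) and (R2). Downward induction on $|U|$ excludes (R3), since a true state extends to a true state for every choice of $v$.

Next, for a state $(U,X)$, let $\Gamma=(X\triangle F)\cap E[U]$. We claim that the state is refuted if $e\in\Gamma$ and the links of $\Gamma$ inside $U$ connect $U$. We again use downward induction, with three cases.

- If $|U|=N$, choose a spanning tree of $U$ that lies in $\Gamma$ and contains $e$. It is not $F$-heavy, so it is $X$-heavy, and (R2) applies.
- If $|U|<N$ and a link of $\Gamma$ joins $U$ to a node $v\notin U$, then every extension to $U\cup\{v\}$ satisfies the hypothesis of the claim. So (R3) applies.
- Otherwise, all of $\Gamma$ lies inside $U$. The set $F\triangle\Gamma$ agrees with $X$ on links touching $U$, and with $F$ on links touching $V_H\setminus U$. It is therefore an explanation. By Lemma IV.1 and the hypothesis on $F$, it has a decoy at $e$ within $\Gamma$. So (R1) applies.

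If $e\in F$, the claim refutes every state examined in step 2. If $e\notin F$, the true state is among them and is not refuted. This proves correctness.

For the running time, list the nodes of a tree containing $e$ in breadth-first order from $e$. Each node has at most $d-1$ possible links to children. A tree with $i$ nodes is determined by which $i-2$ of these possibilities are used. So the number of such trees is at most

$$\binom{(d-1)i}{i-2}.\tag{5}$$

There are thus $2^{O(dN)}$ choices of $U$, each with at most $2^{dN}$ choices of $X$. Each rule can be tested by enumerating subsets of at most $dN$ links. ∎

With $N=n+1$, Algorithm 2 is correct at every link without a decoy. In the other direction, every decoy becomes a real ambiguity in some grid (see proof in appendix).

**Theorem IV.2.** *Let $T$ be a decoy of $F$ at $e$. Keep $H$, $F$, $r_e$, and the values of $\theta',p,p'$ on $V_H$ fixed. The other reactances on $T$ and the grid outside $H$ can then be chosen so that $F$ and $F\triangle T$ have the same observation. The second attack differs from $F$ on $e$ and has no more failed links.*

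Covering all links without decoys is computationally hard, unlike covering those in Theorem III.1 (see proof in appendix).

**Theorem IV.3.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm is correct on $e$ whenever $F$ has no decoy at $e$. This holds even when $d\le5$ and $\phi_e=W(F)$.*

*Remark:* Theorems IV.2 and IV.3 use the full freedom of (1). Their attacks need not follow the proportional policy.

#### 2) Special Cases

Assume $|p_v|\le P$ on $V_H$, and let $t\ge1$ be an integer. If $\phi_e>(t-1)P$, then each side of a tree decoy of $F$ at $e$ has at least $t$ nodes. By Theorem IV.1, Algorithm 2 with $N=2t$ can err on such a link only if

$$e\text{ lies in a cycle decoy with at most }2t\text{ links, or in an }F\text{-heavy tree with }2t\text{ nodes}.\tag{6}$$

*Few failures:* The threshold $kP$ in Theorem III.2 is attained.

**Corollary IV.1.** *If $|F|\le k$, $\phi_e>kP$, and $F$ has no cycle decoy at $e$, then Algorithm 2 with $N=2k+2$ is correct on $e$.*

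*Proof.* Apply (6) with $t=k+1$. A heavy tree with $2k+2$ nodes would contain at least $k+1$ failed links. ∎

*Random failures:* Let the links of $H$ fail independently with probability $q$. The shedding and the island references may depend arbitrarily on $F$.

**Corollary IV.2.** *Suppose $d\ge2$ and every cycle of $H$ through $e$ has at least $2t-1$ links. Then Algorithm 2 with $N=2t$ satisfies*

$$\Pr\big[\,e\text{ is misjudged and }\phi_e>(t-1)P\,\big]\le(30d^2q)^t.$$

*Proof.* Each subgraph in (6) has $2t-1$ or $2t$ links. It is heavy only if at least $t$ of them fail, which has probability at most $4^tq^t$.

Apply $\binom{M}{i}\le x^{-i}(1+x)^M$ to (5), with $x=1/(d-1)$. This bounds the number of trees by $(d-1)^{2t-2}\exp(2t)$. There are at most $(d-1)^{2t-2}$ cycles through $e$ of each of the two lengths. The total is at most $d^{2t}\exp(2t)$. A union bound finishes the proof, since $4\exp(2)<30$. ∎

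*Remark:* This bound does not depend on $n$, although the expected number of failures is a fixed fraction of the links. Its exponent is optimal. With $k=t$, the two attacks of Theorem III.2 each have probability $q^t(1-q)^t$. Under the angles given there, every estimator errs with at least that probability on a link with $\phi_e=tP$.

## V. Performance Comparison

We now show that the existing formulations do not reach our thresholds. The comparison is a worst-case one. We report no simulations and make no claim about average accuracy on real grids.

**Theorem V.1.** *Let $P>0$ and let $j\ge1$ be an integer. Each of the following occurs in an area with $d=3$ and $|p_v|\le P$, under an attack that changes no injection and has no heavy cycle.*

1. *One link fails, its hypothetical flow is $2^jP$, and $W(F)=0$. FLD misses it for every $\eta$.*
2. *Exactly $2j+1$ links fail, each with hypothetical flow $2^jP$, and $W(F)=0$. FLD misses all of them, even if its objective is replaced by $\sum_l\omega(r_l,\phi_l)g_l$ for any positive function $\omega$.*
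3. *Three links fail and $W(F)=2P$. Every optimal solution of (P0) misses a failed link with hypothetical flow $2^jP$.*

*Proof.* Put $\Phi=2^jP$. In each case we set $y=p_{V_H}+Dg^F$ and apply Lemma II.1.

For parts 1 and 2, let $F$ be a directed path from $v_0$ to $v_k$ with $k$ links, each of hypothetical flow $\Phi$. Attach a complete binary tree of depth $j$ at $v_0$, directed away from $v_0$, whose leaves have $p_v=-P$. Attach another at $v_k$, directed toward $v_k$, whose leaves have $p_v=P$. All other nodes have $p_v=0$. The links of both binary trees have hypothetical flow $\mu\Phi$, where $\mu\ge1$. Since $H$ is a tree, we can take all reactances to be $1$.

A feasible $g$ in (P1) satisfies $Dg=Dg^F$ at every non-leaf. It therefore has a constant value $x\in[0,\Phi]$ on $F$, and each of the $2j$ tree levels carries $\Phi-x$ in total. The constraint at a leaf allows a flow of up to $P$ on its link. So $x=0$ is feasible, by splitting the flow evenly.

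For part 1, take $k=1$ and $\mu=2j+1$. The objective is proportional to $x+2j(\Phi-x)/(2j+1)$. For part 2, take $k=2j+1$ and $\mu=1$. All weights are then equal, and the objective is proportional to $kx+2j(\Phi-x)$. Both expressions increase strictly with $x$, so every optimum has $x=0$.

For part 3, take the links $(a,b)$, $(a,c)$, $(c,b)$, $(a,a')$, $(b',b)$, with hypothetical flows $\Phi$, $\Phi+P$, $\Phi+P$, $P$, $P$. Set $p_{a'}=P$, $p_{b'}=-P$, and $p_a=p_b=p_c=0$. Let $F=\{(a,b),(a,a'),(b',b)\}$.

The set $X=\{(a,c),(c,b)\}$ has $p^X=0$, so it is an explanation of size two. By the balance at $a$ and $b$, any explanation containing $(a,b)$ contains all of $F$, and is not optimal. ∎

Algorithm 1 recovers $F$ exactly in parts 1 and 2, and it detects the missed link in part 3 once $j\ge2$. Part 2 does not cover weights that depend on the whole observation, such as the learned weights of [8].

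Our conditions also relate directly to the hyper-node conditions in [1, Theorems V.1 and V.2]. Those conditions imply that $e$ crosses the boundary of a node set $U$, and that one of the following holds in $H_F$:

- all boundary links leave $U$, and $\alpha^F(U)<\phi_e$; or
- all boundary links enter $U$, and $\beta^F(U)<\phi_e$.

Then no directed cycle contains $e$, and one side of any tree decoy would be confined to $U$, violating condition 2 of Definition IV.1. So Theorem IV.1 with $N=n+1$ covers every link that those two theorems cover, though at exponential cost. We claim no such inclusion for [1, Theorem V.3]. FLD may also be correct on particular links below our thresholds.

## VI. Conclusion

We determined how large a hypothetical flow must be to reveal a link's status in the DC model, when phase angles are known and shedding is not. For links without a cycle decoy, the worst-case threshold is the total absolute injection at the endpoints of the failed links, and minimum-cost flows attain it in polynomial time. For bounded injections and degrees, a local algorithm attains the optimal threshold for $k$ failures and, away from short cycles, the optimal error exponent for random failures. Algorithm 1 already guarantees $2kP$ for $k$ failures. We leave open whether $kP$ can be attained in time polynomial in both $k$ and $n$.

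## References

[1] Y. Huang, T. He, N. R. Chaudhuri, and T. La Porta, "Power grid state estimation under general cyber-physical attacks," arXiv:2009.02377, 2020.

[2] H. Zhu and G. B. Giannakis, "Sparse overcomplete representations for efficient identification of power line outages," *IEEE Trans. Power Systems*, vol. 27, no. 4, 2012.

[3] S. Soltan, M. Yannakakis, and G. Zussman, "Power grid state estimation following a joint cyber and physical attack," *IEEE Trans. Control of Network Systems*, vol. 5, no. 1, 2018.

[4] S. Soltan, M. Yannakakis, and G. Zussman, "REACT to cyber attacks on power grids," arXiv:1709.06934, 2017.

[5] M. Zhao, M. D. Kaba, R. Vidal, D. P. Robinson, and E. Mallada, "Sparse recovery over graph incidence matrices," arXiv:1803.09631, 2018.

[6] Y. Huang, T. He, N. R. Chaudhuri, and T. La Porta, "Verifiable failure localization in smart grid under cyber-physical attacks," arXiv:2101.07129, 2021.

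[7] Y. Huang, T. He, N. R. Chaudhuri, and T. La Porta, "Link state estimation under cyber-physical attacks: Theory and algorithms," *IEEE Trans. Smart Grid*, 2022.

[8] J. Ren, K. Zhao, G. Zhang, X. Liu, C. Zhai, and G. Xiao, "Fault localization and state estimation of power grid under parallel cyber-physical attacks," arXiv:2503.05797, 2025.

[9] F. Granot and A. F. Veinott, Jr., "Substitutes, complements and ripples in network flows," *Mathematics of Operations Research*, vol. 10, no. 3, 1985.

[10] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, "Topological quantum memory," *J. Mathematical Physics*, vol. 43, 2002.

[11] A. A. Kovalev and L. P. Pryadko, "Fault tolerance of quantum low-density parity check codes with sublinear distance scaling," *Physical Review A*, vol. 87, 2013.

[12] P. G. Kolaitis and M. Y. Vardi, "A game-theoretic approach to constraint satisfaction," in *Proc. AAAI*, 2000.

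[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

## Appendix: Additional Proofs

*Proof of Lemma II.1.* Give each $v\in V_H$ a new neighbor $\bar v$. Join the nodes $\bar v$ in a path, and attach a further node $o$ to one of them. All new reactances are $1$. Choose $\theta'_{\bar v}$ so that $(B\theta')_v=y_v$, and give $o$ the angle of its neighbor. Set

$$p_{\bar v}=p'_{\bar v}=(B\theta')_{\bar v},\qquad p'_o=0,\qquad p_o=y(V_H)-p(V_H).$$

The entries of $B\theta'$ sum to zero, so those of $p$ do too. Hence pre-attack angles exist. Every explanation $X$ satisfies (1), with injections $p^X$ in $H$. If $p^X=p_{V_H}$, then $y(V_H)=p(V_H)$, so $p_o=0$ and no injection changes.

For the last claim, choose integer angles that decrease along the given orientation, and set $r_{uv}=(\theta'_u-\theta'_v)/\phi_{uv}$. ∎

*Proof of Theorem IV.2.* We construct a flow $h$ supported on $T$, running along $H_F$ and nonzero on every link of $T$, with

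$$|h_e|=\phi_e,\qquad-\beta^F_v\le(Dh)_v\le\alpha^F_v\quad(v\in V_H).$$

If $T$ is a cycle, send $\phi_e$ around it. If $T$ is a tree, give each $v\in A$ the supply $\phi_e\alpha^F_v/\alpha^F(A)$ and each $v\in R$ the demand $\phi_e\beta^F_v/\beta^F(R)$, and route along $T$. Conditions 1 and 2 of Definition IV.1 give the directions and the bounds. Condition 3 makes the flow nonzero on every link.

Choose the reactances on $T$ so that $\phi_l=|h_l|$. This leaves $r_e$ unchanged. With the new $\phi$, set $y=p'_{V_H}+Dg^F$. Then $p^F=p'_{V_H}$ and $p^{F\triangle T}=p'_{V_H}-Dh$, so both sets are explanations. Lemma II.1 supplies the grid. Finally, $|F\triangle T|\le|F|$ because $T$ is $F$-heavy. ∎

*Proof of Theorem IV.3.* We reduce from three-dimensional matching. The input consists of disjoint sets $Y_1,Y_2,Y_3$ of size $m$ and a family of triples in $Y_1\times Y_2\times Y_3$. The question is whether $m$ of the triples cover all elements. This is NP-complete even if each element is in at most three triples [13, problem SP1]. We may assume that each element is in at least one.

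Build $H$ from one node per element and the following parts.

- A directed path $c_1,\dots,c_m$, where $(c_i,c_{i+1})$ has hypothetical flow $3(m-i)$.
- For each triple $\tau$ containing the $i$th element of $Y_1$, two new nodes $\tau',\tau$, links $(c_i,\tau')$ and $(\tau',\tau)$ of flow $3$, and links of flow $1$ from $\tau$ to its three elements.
- A directed path $Q$ with $6m$ links of flow $3m$, from $c_1$ through new nodes to a node $w$. Let $e$ be its first link.

Set $p_v=y_v=-1$ at the elements, $p_w=y_w=-3m$, and $y_{c_1}=3m$. All other entries of $p_{V_H}$ and $y$ are zero. The orientation is acyclic and $d\le5$. Lemma II.1 builds the observation in polynomial time. Since $e$ is a bridge of $H$, it lies in no cycle decoy.

Suppose a matching exists. Let $F$ consist of the path $c_1,\dots,c_m$ and the five links of each matched triple. This is an explanation with $|F|=6m-1$ and $e\notin F$. The interior nodes of $Q$ have $J_v=\{0\}$, so a tree decoy at $e$ must reach $w$. It would then contain $6m$ operational links and could not be heavy.

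Suppose no matching exists. Let $F=Q$, which is an explanation with $|F|=6m$ and $e\in F$. In a tree decoy at $e$, the side $R$ is rooted at $c_1$ and satisfies $\beta^F(R)\ge3m$. It must therefore contain all $3m$ elements. Their parents are triples that cover all elements, so there are at least $m+1$ of these, each with its node $\tau'$. Reaching the last element of $Y_1$ also requires all of $c_1,\dots,c_m$. The tree thus has at least

$$3m+2(m+1)+(m-1)=6m+1$$

operational links, and again cannot be heavy.

In both cases the observation comes from an attack with no decoy at $e$ and with $W(F)=3m=\phi_e$. An algorithm correct on all such attacks reports $e$ as operational exactly when a matching exists. ∎
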